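\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title[Spin Glass Games and a Collapse of the Hierarchy]{Spin Glass Games and an Average-Case Collapse of the Polynomial-Time Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two players choose a fixed number of Ising configurations in turn. The payoff is efficiently computable, symmetric in the sites, and Lipschitz in the local fields. For worst-case couplings, approximating the values of such games is hard for arbitrarily high levels of the polynomial-time hierarchy. We prove that for Gaussian Sherrington--Kirkpatrick couplings the hierarchy collapses. For every fixed game and accuracy, a randomized polynomial-time algorithm with an {\bf NP} oracle evaluates every position and finds a nearly optimal move, for all couplings outside a set of exponentially small probability. The moves are drawn from one-player Gibbs measures.
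\end{abstract}

\maketitle

\section{Introduction}

Spin glass theory describes typical instances of optimization problems in {\bf NP}. Varga \cite{V} proposed to extend this description to the polynomial-time hierarchy \cite{St} by means of minimax games. In his main example one player sets the signs of an external field, and the other answers with a spin configuration. He treated such games, with two or more moves, by the negative replica method of Dotsenko, Franz and M\'ezard \cite{DFM}. Related replica and cavity calculations appear in \cite{CZ,IH}. There are rigorous results on random matrix games \cite{CM} and on non-convex one-player free energies \cite{CIM,Ho}.

These works concern the value of a typical instance. They leave open the computational question behind the model: does every additional move make a typical spin glass game harder to play? Algorithms such as \cite{Mo} handle a single player. For games with $d$ moves, the best general upper bound known to us is the obvious one, which uses an oracle from level $d$ of the hierarchy.

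We show that the first level is enough. With Gaussian couplings and any fixed number of moves, an {\bf NP} oracle allows play to any fixed accuracy per spin in randomized polynomial time. This holds in all positions at once. In particular the opponent may know the couplings, have unlimited computing power, and steer the game into exponentially atypical positions. For worst-case couplings the same statement would collapse the hierarchy itself.

The proof shows that whatever a position reveals about the couplings is captured, as far as the rest of the game can tell, by finitely many auxiliary vectors and their local fields. Suitable vectors can be sampled together with a good move. The scheme of closing a position and then extending it comes from the logic of sparse random graphs \cite{SS,BS}. We measure closedness by relative entropy, as in decompositions of Gibbs measures \cite{El} and in comparisons with planted models \cite{AC,CH}. Lemma~\ref{L:inf} is a matrix analogue of the influence bounds behind Friedgut's junta theorem \cite{Fr} and superconcentration \cite{Ch}. Its use in Lemma~\ref{L:free} was suggested by Subag's method of nearly orthogonal replicas \cite{Su}.

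Sec.~2 defines the games and states the result. Sec.~3 studies what matrix-vector products reveal about a Gaussian matrix. Sec.~4 applies this to one-player problems, and Sec.~5 to any number of moves. Sec.~6 contains the algorithm.

\section{Spin games in the polynomial-time hierarchy}

We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for its Frobenius norm. The letter $G$ denotes a fresh GOE matrix, that is, a symmetric $N\times N$ matrix with density proportional to $e^{-N\|G\|_F^2/4}$. Recall that $\PP(\|G\|>3)\le e^{-cN}$ for large $N$, and that for every $K$ there is an $M$ with $\PP(\|G\|>M)\le e^{-KN}$.

A \emph{spin game} has a fixed number $d$ of moves $s^1,\dots,s^d\in\{\pm1\}^N$. Each move is assigned in advance to the maximizer or to the minimizer, and both players see the symmetric coupling matrix $J$ and all earlier moves. Let $\mathbf s$ be the $N\times d$ matrix of moves. The payoff is $H(\mathbf s,J\mathbf s)$, where $H=H_N$ has three properties.
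\begin{itemize}
\item It is invariant under simultaneous permutations of the rows of its two arguments.
\item After multiplication by a constant independent of $N$,
\begin{equation}\label{E:lip}
|H(\mathbf s,0)|\le1,\qquad |H(\mathbf s,z)-H(\mathbf s,z')|\le\frac1{dN}\sum_{i,a}|z_{ia}-z'_{ia}|.
\end{equation}
\item It can be computed to any fixed accuracy in polynomial time.
\end{itemize}
We use the normalization \eqref{E:lip}. Up to this normalization, the game of \cite{V} is the case
\[
\min_h\max_s\frac1N\Bigl(\tfrac12\,s\cdot Js+g\,h\cdot s\Bigr).
\]

A \emph{position} is a sequence $\sigma=(s^1,\dots,s^j)$. Its value $u_j(J;\sigma)$ is the payoff if $j=d$. Otherwise it is the maximum or the minimum of $u_{j+1}(J;\sigma,s)$ over $s$, according to who moves. Each $u_j$ is $1$-Lipschitz in $J$ for the operator norm. A move $s$ is \emph{$\epsilon$-optimal} if $|u_{j+1}(J;\sigma,s)-u_j(J;\sigma)|\le\epsilon$.

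\begin{theorem}\label{T:main}
Fix a spin game and numbers $\epsilon,K>0$. There is a randomized polynomial-time algorithm with an {\bf NP} oracle, and for all large $N$ a set $\mathcal B_N$ with $\PP(G\in\mathcal B_N)\le e^{-KN}$, such that the following holds. For every $J\notin\mathcal B_N$ and every position $\sigma$ with $j<d$ moves, the algorithm returns $u_j(J;\sigma)$ to within $\epsilon$ and an $\epsilon$-optimal move, with probability at least $1-2^{-N}$.
\end{theorem}

The algorithm reads $O(\log N)$ digits of each coupling. The degree of the polynomial depends on the game, on $\epsilon$ and on $K$.

The exceptional set is needed, even among matrices of bounded norm.

\begin{proposition}\label{P:hard}
For every $r$ there are a spin game and constants $M,\epsilon>0$ such that evaluating positions to within $\epsilon$, for integer matrices with $\|J\|\le M$, is $\Pi_{2r}^P$-hard.
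\end{proposition}

\begin{proof}
Haviv, Regev and Ta-Shma \cite{HRT} give constants $b,\eta>0$ for which the following problem is $\Pi^P_{2r}$-hard. The input is a 3-CNF formula with $r$ pairs of quantifier blocks $\forall\exists$, in which every variable occurs at most $b$ times. One must decide whether the existential player can satisfy all clauses, or can be held to a fraction $1-\eta$ of them.

For $m$ clauses take $N=4m$ sites: one for each clause, one for each variable, and the rest idle. Couple each clause to its variables with distinct weights from $\{1,2,4\}$. Then $\|J\|\le\max(7,4b)$, and the field $(Js)_i$ at a clause site determines $s$ at the variables of that clause. A bounded number of initial moves, which are part of the given position, record at each site whether it is a clause and, if so, the blocks and signs of its literals. The remaining $2r$ moves set the quantifier blocks. The indicator that $i$ is a satisfied clause is now a function of row $i$ of $(\mathbf s,J\mathbf s)$. Extend it to a Lipschitz function of the fields, and let $H$ be its average over the sites.
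\end{proof}

Since ${\bf BPP}^{\bf NP}\subseteq\Sigma_3^P$, a version of Theorem~\ref{T:main} for all matrices of bounded norm would collapse the hierarchy.

\section{Probing the couplings}

For a subspace $V$ with orthogonal projection $P$, put
\[
A^V=(I-P)A(I-P),\qquad A_V=A-A^V.
\]
We call $A_V$ the \emph{known part} and $A^V$ the \emph{unknown part} of the symmetric matrix $A$. Knowing $A_V$ is the same as knowing $Av$ for all $v\in V$. The two parts are orthogonal, so $G_V$ and $G^V$ are independent. Also $\|A_V\|\le2\|A\|$ and $\|A_V\|_F^2\le2\tr(A^2P)$.

For $0<\rho<1$ define
\[
A(\rho)=\sqrt\rho\,A+\sqrt{1-\rho}\,G,\qquad T_\rho f(A)=\E f(A(\rho)),\qquad S_\rho f=\tfrac1N\log T_\rho e^{Nf}.
\]
Then $T_\rho T_{\rho'}=T_{\rho\rho'}$ and $S_\rho S_{\rho'}=S_{\rho\rho'}$. We need two standard facts.

\smallskip
\noindent{\bf (T)} Talagrand's inequality \cite{Ta}. Let $\mu$ be the law of $B+aG'$, where $0<a\le1$ and $G'$ is the orthogonal projection of $G$ on a linear space of matrices. If $\nu$ has relative entropy at most $\kappa N$ with respect to $\mu$, then $A\sim\nu$ and $A'\sim\mu$ can be coupled so that $\E\|A-A'\|_F^2\le4\kappa$.

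\smallskip
\noindent{\bf (H)} The log-Harnack inequality \cite{Wa}:
\[
S_\rho f(A)\ge T_\rho f(A')-\frac{\|A-A'\|_F^2}{4(1-\rho)}.
\]
This follows from the Gibbs variational principle, since the laws of $A'(\rho)$ and $A(\rho)$ have relative entropy $N\rho\|A-A'\|_F^2/(4(1-\rho))$.

\smallskip
The next lemma says that a function which is Lipschitz in the operator norm and stable under noise has an influential vector.

\begin{lemma}\label{L:inf}
For $0<\rho<1$ and $\delta>0$ there is a $c>0$, independent of $n$, with the following property. Let $f$ be $1$-Lipschitz for the operator norm on real $n\times n$ matrices. Let $\Xi,\Xi'$ have independent standard Gaussian entries, and put $g(\Xi)=\E_{\Xi'}f(\sqrt\rho\,\Xi+\sqrt{1-\rho}\,\Xi')$. If $\E\|\nabla g\|_F^2\ge\delta$, then some fixed unit vector $v$ satisfies
\[
\E|(\nabla g)v|^2+\E|(\nabla g)^Tv|^2\ge c.
\]
\end{lemma}

\begin{proof}
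Constants here depend only on $\rho,\delta$, and $|\cdot|$ is the Euclidean norm of a tensor. The gradients of $f$ and $g$ have nuclear norm at most $1$. The Hermite components of $\nabla g$ of degree at least $m$ therefore have total squared norm at most $\rho^m$. Hence, for some bounded $j\ge1$, the tensor $\mathsf T=\E\nabla^jg$ has $|\mathsf T|\ge c$.

This tensor has $j$ pairs of indices. A \emph{cut at the pair $e$} is a set of indices which contains exactly one index of $e$, and both or neither of the indices of every other pair. For a set $I$ of indices, let $\|\mathsf W\|_I$ be the operator norm of a tensor $\mathsf W$, viewed as a matrix with row indices $I$. We claim that for every $e$ and every $\mathsf W$ with $|\mathsf W|\le1$,
\begin{equation}\label{E:cut}
|\langle\mathsf T,\mathsf W\rangle|\le C\max_{I\text{ a cut at }e}\|\mathsf W\|_I^{1/2}.
\end{equation}
For $j=1$ this follows from the bound on the nuclear norm. For $j>1$ write $\Xi=(j-1)^{-1/2}\sum_{l\ne e}\Xi_l$ with independent standard $\Xi_l$. Let $\mathsf M$ be the matrix obtained by contracting each pair $l\ne e$ of $\mathsf W$ with $\Xi_l$. Gaussian integration by parts gives
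\[
|\langle\mathsf T,\mathsf W\rangle|=C\,|\E\langle\nabla g(\Xi),\mathsf M\rangle|\le C\,\E\|\mathsf M\|\le C\bigl(\E\tr(\mathsf M\mathsf M^T)^2\bigr)^{1/4}.
\]
By Wick's rule the last expectation is a sum of $3^{j-1}$ contractions of four copies of $\mathsf W$. (This is the fourth-moment case of the iterated Khintchine inequality of \cite{HP}.) In one such term, the indices joining the first copy to the second form a cut $I$ at $e$, and the same indices join the third copy to the fourth. Contracting them leaves the inner product of the Gram matrix of $\mathsf W$ across $I$ with a rearrangement of itself. This is at most the squared Frobenius norm of that Gram matrix, hence at most $\|\mathsf W\|_I^2$. This proves \eqref{E:cut}.

Now suppose that $|\langle\mathsf T,U\otimes U'\rangle|\ge c$, where $U,U'$ are unit tensors on $I$ and on its complement, and $I$ is a cut or the set of all indices. This is true initially with $U=\mathsf T/|\mathsf T|$. Suppose $I$ contains a whole pair $e$. Repeatedly subtract from $U$ its projection on a unit product tensor across some partition $(I\cap I',I\setminus I')$, with $I'$ a cut at $e$, as long as such a projection has norm greater than $\eta$. Each step lowers the squared norm by $\eta^2$. Thus $U$ is a combination of at most $\eta^{-2}$ such products, with coefficients of modulus at most $1$, plus a remainder $U_0$. The remainder has $|U_0|\le1$ and $\|U_0\otimes U'\|_{I'}\le\eta$ for every cut $I'$ at $e$.

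For small $\eta$, \eqref{E:cut} gives $|\langle\mathsf T,U_0\otimes U'\rangle|\le c/2$. So one of the products satisfies
\[
|\langle\mathsf T,U_1\otimes U_2\otimes U'\rangle|\ge c\eta^2/2.
\]
At least one of $U_1,U_2$ does not carry the unpaired index of $I$. Its index set is a cut at $e$, strictly smaller than $I$. Take this factor as the new $U$.

After at most $2j$ steps $I$ is a single index, and $U$ is a unit vector $v$. The contraction of $\mathsf T$ with $v$ then has norm bounded below. It is the Hermite coefficient of degree $j-1$ of $(\nabla g)v$ or of $(\nabla g)^Tv$.
\end{proof}

\begin{lemma}\label{L:query}
Let $f(A,W)$ be a function of two symmetric matrices which is $\lambda$-Lipschitz for the norm $\max(\|A\|,\|W\|)$. Let $g=T_\rho f$, with the two arguments smoothed independently. Let $A=B_V+G^V$ for fixed $B$ and $V$, and let $W$ be an independent GOE matrix. For every $\delta>0$ there are subspaces $V=V_0\subseteq\dots\subseteq V_n$, with $n=n(\lambda,\rho,\delta)$, such that $V_{i+1}$ is determined by $(A_{V_l},W_{V_l})_{l\le i}$, $\dim V_{i+1}\le\dim V_i+2$, and
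\[
\E\|(\nabla_Wg)^{V_n}\|_F^2\le\delta.
\]
\end{lemma}

\begin{proof}
Put $\Psi_i=\|(\nabla_Ag)^{V_i}\|_F^2+\|(\nabla_Wg)^{V_i}\|_F^2\le\lambda^2$. Given the history up to step $i$, the unknown parts are independent GOE matrices on $V_i^\perp$. We realize them as the two diagonal blocks of $(\Xi+\Xi^T)/\sqrt{2N}$. Then $\lambda^{-1}\sqrt{N/2}\,g$ is a function of $\Xi$ of the kind considered in Lemma~\ref{L:inf}. Its gradient is block diagonal, with blocks $\lambda^{-1}(\nabla_Ag)^{V_i}$ and $\lambda^{-1}(\nabla_Wg)^{V_i}$.

If the conditional mean of $\Psi_i$ is at most $\delta/2$, stop and keep $V_i$ from then on. Otherwise Lemma~\ref{L:inf} supplies $v=(v_1,v_2)$, and we add $v_1,v_2$ to $V_i$. This lowers the conditional mean of $\Psi$ by at least some $c(\lambda,\rho,\delta)>0$. The probability of not stopping in $n$ rounds is therefore at most $\lambda^2/(cn)$. So $\E\Psi_n\le\delta/2+\lambda^4/(cn)$.
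\end{proof}

\section{One-player problems}

From now on objects are sequences along $N\to\infty$, and \emph{bounded} means bounded independently of $N$. We fix a nonprincipal ultrafilter on the sequence. Expectations and \emph{normalized entropies} (relative entropies divided by $N$) stand for their limits along it. Conditional entropies are averaged over the conditioning. Auxiliary randomness is always allowed.

A \emph{state} is a random pair $(J,\omega)$ in which the information $\omega$ determines a subspace $V$ of bounded dimension and the known part $J_V$. We often denote it by $\omega$. Its \emph{planted matrix} is
\[
\tilde J=J_V+G^V,
\]
and $\gamma_\omega$ is the law of $\tilde J$ given $\omega$. The \emph{deficit} $D(\omega)$ is the normalized entropy of the law of $J$ given $\omega$ with respect to $\gamma_\omega$. We require that $D(\omega)<\infty$ and that $\E[\|J\|^2;\|J\|>M]=0$ for some $M$. Constants $C$ depend only on $M$ and on the game. In particular they do not depend on $\dim V$.

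An \emph{extension} is a state $(J,\omega')$ with the same $J$, such that $\omega'$ determines $\omega$ and $V'\supseteq V$. Define
\[
D^*(\omega)=\inf_{\omega'}D(\omega'),\qquad \Gamma(\omega)=D(\omega)-D^*(\omega).
\]
We call $\Gamma$ the \emph{gap}. Every extension satisfies $\Gamma(\omega')\le D(\omega')-D^*(\omega)$, so there are extensions with arbitrarily small gap.

By the chain rule, revealing a variable with at most $e^{\kappa N}$ values, with $V$ fixed, raises the deficit by between $0$ and $\kappa$. Enlarging $V$ by a rule depending on $\omega$ lowers it by the normalized entropy of the newly known block. In particular an event can be revealed at no cost, and an extension can then be made on that event alone. Hence conditioning a state on $\|J\|\le M$ does not increase its gap. Nor does it change the expectation of $u_j$ at $J$ or at $\tilde J$. A state with $\|J\|\le M$ surely is called \emph{bounded}.

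Extensions can be produced by sampling. Given $\omega$, let $\pi$ be a probability measure on labels $\theta$. Suppose each label has a subspace $V_\theta\supseteq V$ of bounded dimension and a function $\ell_\theta(A)>0$ of $A_{V_\theta}$. Put $Z=\iint\ell_\theta\,d\gamma_\omega\,d\pi$. Draw $\theta$ with some density $p(\theta|J)$ relative to $\pi$, and let $\omega'=(\omega,\theta,J_{V_\theta})$. Then
\begin{equation}\label{E:chain}
D(\omega')+\kappa=D(\omega)+\frac1N\E\log\frac{Z\,p(\theta|J)}{\ell_\theta(J)}.
\end{equation}
Here $\kappa\ge0$ is the normalized entropy of $(\theta,J_{V_\theta})$, given $\omega$, relative to its law under $Z^{-1}\ell_\theta\,\pi\otimes\gamma_\omega$. Indeed, the right side is the normalized entropy of $(\theta,J)$ relative to that measure. Under that measure the unknown part $J^{V_\theta}$ is still GOE, so the chain rule gives the left side.

A \emph{free energy} is a function
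\[
f(A)=\frac1N\log\int e^{N\phi_\theta(A)}\,\pi(d\theta).
\]
Here $\pi$ is a probability measure, $\phi_\theta$ is a $\lambda$-Lipschitz function of $A_{V_\theta}$, $|\phi_\theta(0)|\le\lambda$ and $\dim V_\theta\le k$, with $\lambda$ and $k$ bounded. Everything may depend on $\omega$, and $V_\theta$ need not contain $V$. If $f$ is a free energy, so is $S_\rho f$. The next lemma says that a state of small gap cannot make a one-player problem much worse than its planted matrix does.

\begin{lemma}\label{L:free}
For every state, every free energy $f$ and every $\rho$,
\[
\E S_\rho f(J)\ge\E T_\rho f(\tilde J)-\frac{\Gamma(\omega)}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Let $P_\theta$ project on $V_\theta$, and let $W$ be an independent GOE matrix. For $\eta>0$ put
\[
f_\eta(A,W)=\frac1N\log\int e^{N\phi_\theta(A)+\eta N\tr(WP_\theta)}\,\pi(d\theta),\qquad g=T_\rho f_\eta.
\]
Take the procedure of Lemma~\ref{L:query} for $g$, the pair $(\tilde J,W)$ and a number $\delta$. We couple $\tilde J$ to $J$ while running it.

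Let $\omega_i$ consist of $\omega$, $W$, and the known parts of both $J$ and $\tilde J$ on $V_0,\dots,V_i$. It determines $V_{i+1}$. Let $\kappa_i$ be the normalized entropy of the block $J_{V_{i+1}}-J_{V_i}$, given $\omega_i$, relative to the same block of $G$. Using this block and fresh randomness, draw the corresponding block of $\tilde J$ from the coupling (T). By the chain rule $D(\omega_i)=\kappa_i+D(\omega_{i+1})$, so $\sum_i\kappa_i\le\Gamma(\omega)$. Finally couple the unknown parts on $V_n^\perp$ by (T).

Every block of $\tilde J$ has the correct conditional Gaussian law, so Lemma~\ref{L:query} applies. Put $\Delta=J^{V_n}-\tilde J^{V_n}$ and $J'=\tilde J+\Delta$. Then
\begin{equation}\label{E:coupling}
\E\|J-J'\|_F^2\le4\Gamma(\omega),\qquad \E\|\Delta\|_F^2\le4D(\omega).
\end{equation}

The matrix $\mathsf M=(\eta\sqrt\rho)^{-1}\nabla_Wg(\tilde J,W)$ is the Gibbs average of $P_\theta$, averaged over the smoothing noise. Adding $\Delta$ to $\tilde J$ changes $\phi_\theta$ by at most $\lambda\|\Delta_{V_\theta}\|_F\le\lambda(2\tr\Delta^2P_\theta)^{1/2}$. Jensen's inequality therefore gives
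\[
g(\tilde J,W)-g(J',W)\le\lambda\,(2\tr\Delta^2\mathsf M)^{1/2}\le\sqrt2\,\lambda\,\|\Delta\|_F\,\|\mathsf M^{V_n}\|_F^{1/2}.
\]
In the last step we used that $\Delta$ is supported on $V_n^\perp$. By \eqref{E:coupling} and Lemma~\ref{L:query}, the mean of the right side tends to $0$ as $\delta\to0$ with $\eta$ fixed. Moreover $|g(A,W)-T_\rho f(A)|\le\eta k(\|W\|+\E\|G\|)$. Thus $\E T_\rho f(J')\ge\E T_\rho f(\tilde J)$ up to an arbitrarily small error. Now apply (H) to $J$ and $J'$, and use \eqref{E:coupling}.
\end{proof}

For $V\subseteq V'$ the matrices $Q=A_{V'}-A_V$ form a linear space of dimension $n\le N\dim V'$. For $B$ in this space, define
\begin{equation}\label{E:ell}
\ell^\rho_{V',B}(A)=(1-\rho)^{-n/2}\exp\Bigl\{\frac N4\|Q\|_F^2-\frac N{4(1-\rho)}\|Q-B\|_F^2\Bigr\}.
\end{equation}
This is the density, relative to the law of $G^V$, of the law of
\[
B+\sqrt{1-\rho}\,(G_{V'}-G_V)+G^{V'}.
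\]
For an extension $\omega'$ with planted matrix $\tilde J'$, write $\ell^\rho_{\omega'}$ for \eqref{E:ell} with $B=\sqrt\rho\,(J_{V'}-J_V)$. It is the density of $\tilde J'(\rho)^V$ given $\omega'$.

Put $\ell^+=\max(\ell,1)$. The exponent in \eqref{E:ell} is a strictly concave quadratic in $Q$. So for fixed $\rho$, and for bounded $\|B\|$ and $\dim V'$, the function $N^{-1}\log\ell^+$ is bounded and has a bounded Lipschitz constant.

\begin{lemma}\label{L:cost}
Let $\omega'$ extend a bounded state $\omega$. Let $\mathcal K$ be the normalized entropy of $\tilde J'(\rho)^V$, given $\omega$, relative to $G^V$. Then
\[
\mathcal K\le\Gamma(\omega)+\frac{\Gamma(\omega')}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $\theta=\omega'$ given $\omega$, and put $f=N^{-1}\log\int(\ell^\rho_\theta)^+d\pi$. This is a free energy. Since $\int\ell^\rho_\theta\,d\pi$ is the density of $\tilde J'(\rho)^V$ given $\omega$, we have $\E T_\rho f(\tilde J')\ge\mathcal K$. Lemma~\ref{L:free}, applied to the state $\omega'$, gives
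\[
\E S_\rho f(J)\ge\mathcal K-\Gamma(\omega')/(1-\rho).
\]
Now apply \eqref{E:chain} to the state $\omega$ with the functions $T_\rho(\ell^\rho_\theta)^+$, and with $p$ proportional to these functions. Here $Z\le2$, so the resulting extension has deficit at most $D(\omega)-\E S_\rho f(J)$. Hence $\E S_\rho f(J)\le\Gamma(\omega)$.
\end{proof}

Let $h$ be a $1$-Lipschitz function depending on $\omega$. By (T), Lemma~\ref{L:cost} gives $|\E h(\tilde J')-\E h(\tilde J)|\le2\sqrt{\mathcal K}+C\sqrt{1-\rho}$. Let $\Gamma(\omega')\to0$ and then $\rho\to1$. For a bounded state $\omega$ we obtain
\begin{equation}\label{E:transfer}
\limsup_{\Gamma(\omega')\to0}|\E h(\tilde J')-\E h(\tilde J)|\le2\sqrt{\Gamma(\omega)}.
\end{equation}

\section{Multi-move games}

We now show that a state of small gap has nearly the same value as its planted matrix, whatever the number of remaining moves. We also show that a good move can be made at almost no cost in deficit. The algorithm rests on this second statement.

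\begin{theorem}\label{T:planted}
Let $\omega$ be a state which determines a position $\sigma$ with $j$ moves.
\begin{enumerate}
\item[(i)] $|\E u_j(J;\sigma)-\E u_j(\tilde J;\sigma)|\le2\sqrt{\Gamma(\omega)}$.
\item[(ii)] If $j<d$, then for every $\delta>0$ some extension $\omega'$ determines a move $s$ and satisfies
\[
D(\omega')\le D^*(\omega)+\delta,\qquad \E|u_{j+1}(J;\sigma,s)-u_j(J;\sigma)|\le\delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use downward induction on $j$, and omit $\sigma$ from the notation. For (i) we may assume that the state is bounded. If $j=d$, take extensions whose subspace contains all the moves and whose gap tends to $0$. Then $u_d(J)=u_d(\tilde J')$, and (i) follows from \eqref{E:transfer}.

Let $j<d$. Replacing $H$ by $-H$ if necessary, assume that the maximizer moves. Put $a=\E u_j(\tilde J)$.

\smallskip
\emph{The upper bound.} Reveal an optimal move $s$, and pass to further extensions $\omega'$ with gap tending to $0$. By induction,
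\[
\E u_j(J)=\E u_{j+1}(J;s)\le\E u_{j+1}(\tilde J';s)+2\sqrt{\Gamma(\omega')}\le\E u_j(\tilde J')+2\sqrt{\Gamma(\omega')}.
\]
So \eqref{E:transfer} gives
\begin{equation}\label{E:upper}
\E u_j(J)\le a+2\sqrt{\Gamma(\omega)}.
\end{equation}

\smallskip
\emph{A good move for the planted matrix.} Suppose now that the state is bounded and $\Gamma(\omega)\le\beta^4$, where $0<\beta<1/2$. Put $\rho=1-\beta^2$.

Condition the planted matrix $\tilde J=J_V+G^V$ on $\|G\|\le3$. Together with $\omega$ it forms a bounded state of deficit $0$. Reveal an optimal move for this matrix, and pass to an extension $\theta$ of gap at most $\beta^6$. Let $s_\theta$, $V_\theta$ and $J^\circ$ be its move, subspace and planted matrix. Let $\pi$ be the law of $\theta$ given $\omega$. By induction,
\[
\E u_{j+1}(J^\circ;s_\theta)\ge a-2\beta^3.
\]
By Lemma~\ref{L:cost} and (T), we can couple $J^\circ(\rho)^V$ with $\tilde J^V$, given $\omega$, at mean squared Frobenius distance at most $4\beta^4$.

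Write $\ell_\theta=\ell_\theta^{\rho^3}$, and define
\[
w_\theta(A)=\E_G\,u_{j+1}\bigl(J_V+A_{V_\theta}-A_V+G^{V_\theta};s_\theta\bigr),\qquad
f=\frac1N\log\int\ell_\theta^+e^{\beta Nw_\theta}\,d\pi.
\]
The function $w_\theta$ is $2$-Lipschitz, and $f$ is a free energy. Both depend on $A$ only through $A^V$.

Put $L=\int\ell_\theta\,d\pi$. The matrix $J^\circ(\rho^3)^V$ has density $L$, and given this matrix $\theta$ has density $\ell_\theta/L$. Apply Jensen's inequality to this conditional law, and use $\int L\log L\,d\gamma_\omega\ge0$. This gives
\[
\E T_{\rho^3}f(J^\circ)\ge\beta\,\E w_\theta(J^\circ(\rho^3))\ge\beta a-C\beta^2.
\]
By (H) and the coupling above,
\[
\E T_\rho S_\rho f(\tilde J)\ge\E T_{\rho^3}f(J^\circ)-\beta^4/(1-\rho).
\]
Lemma~\ref{L:free}, applied to $S_\rho f$ and the original state, costs a further $\beta^4/(1-\rho)=\beta^2$. Hence
\begin{equation}\label{E:lower}
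\E S_{\rho^2}f(J)\ge\beta a-C\beta^2.
\end{equation}

\smallskip
\emph{Transferring the move to $J$.} Write
\[
e^{NS_{\rho^2}f}=\int\ell_\theta^\sharp\,e^{\beta Nw_\theta}\,d\pi,\qquad
\ell^\sharp_\theta=e^{-\beta Nw_\theta}\,T_{\rho^2}\bigl(\ell_\theta^+e^{\beta Nw_\theta}\bigr).
\]
On functions of the unknown part, $T_{\rho^2}$ is self-adjoint for $\gamma_\omega$. Therefore
\[
\int\ell_\theta^\sharp\,d\gamma_\omega\le\int\bigl(1+\ell_\theta(A)\bigr)\,\E_G\,e^{2\beta N\|A^V-A(\rho^2)^V\|}\,\gamma_\omega(dA).
\]
Under each of the laws $\gamma_\omega$ and $\ell_\theta\gamma_\omega$, the matrix $A^V-A(\rho^2)^V$ is Gaussian. Its expected norm is at most $C\beta$, and its variance in any unit Frobenius direction is at most $C\beta^2/N$. By Gaussian concentration the integral is at most $2e^{CN\beta^2}$.

Now draw $\theta$ with density proportional to $\ell^\sharp_\theta(J)e^{\beta Nw_\theta(J)}$. Let $\omega'$ be the resulting extension of the original state, and let $s=s_\theta$. Apply \eqref{E:chain} with the functions $\ell^\sharp_\theta$, and use \eqref{E:lower}:
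\[
D(\omega')\le D(\omega)+\beta\bigl(\E w_\theta(J)-a\bigr)+C\beta^2.
\]
Put $\zeta=D(\omega')-D^*(\omega)$, so that $\Gamma(\omega')\le\zeta$. By induction,
\[
\E w_\theta(J)=\E u_{j+1}(\tilde J';s)\le\E u_{j+1}(J;s)+2\sqrt\zeta.
\]
Since $2\beta\sqrt\zeta\le\zeta/2+2\beta^2$, we find
\[
0\le\zeta/2\le\beta\bigl(\E u_{j+1}(J;s)-a\bigr)+C\beta^2.
\]
On the other hand $\E u_{j+1}(J;s)\le\E u_j(J)\le a+2\beta^2$ by \eqref{E:upper}. We conclude that
\begin{equation}\label{E:move}
\E u_{j+1}(J;s)\ge a-C\beta,\qquad \E\bigl[u_j(J)-u_{j+1}(J;s)\bigr]\le C\beta,\qquad \zeta\le C\beta^2.
\end{equation}

\smallskip
\emph{Conclusion.} For an arbitrary bounded state, apply the first inequality of \eqref{E:move} to extensions whose gap tends to $0$. With \eqref{E:transfer} this gives $\E u_j(J)\ge a-2\sqrt{\Gamma(\omega)}$, which completes (i).

For (ii), take an extension of deficit at most $D^*(\omega)+\beta^4$, and reveal the event $\|J\|\le M$. On this event make the further extension given by \eqref{E:move}. Off it, choose any fixed move. Then take $\beta$ small.
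\end{proof}

\section{Finding the moves}

We first describe a family of samplers, none of which refers to the payoff. A sampler has integer parameters $k,q,R\ge1$ and a rational parameter $\rho\in(0,1)$. A \emph{configuration} is a triple $\theta=(s,X,Y)$ with
\[
s\in\{\pm1\}^N,\qquad X,Y\in(q^{-1}\mathbb Z)^{N\times k},\qquad \|X\|_F^2+\|Y\|_F^2\le RN.
\]
Let $V_\theta$ be the column span of $X$, and put $B_\theta=(XY^T+YX^T)/N$. Let $\ell_\theta=\ell^\rho_{V_\theta,B_\theta}$ be given by \eqref{E:ell} with $V=0$.

Row $i$ is \emph{heavy} if $|X_i|^2+|Y_i|^2>R^2$. There are at most $N/R$ heavy rows. Given a position $\sigma$, the \emph{pattern} of $\theta$ is the sequence of rows $(\sigma_i,s_i,X_i,Y_i)$, with $(X_i,Y_i)$ replaced by a symbol $*$ in heavy rows. Two configurations are in the same \emph{class} if their patterns differ by a permutation and the columns of $(X,Y)$ have the same Gram matrix. The number of classes is polynomial in $N$.

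On input $(J,\sigma)$ the sampler forms $A=J(\rho^2)$. Independently for each class, it draws a configuration with probability proportional to $\ell_\theta(A)$. It returns the list of the resulting moves $s$. Each draw is from the Gibbs measure of an explicit one-player Hamiltonian. We say that the sampler \emph{succeeds} if its list contains an $\epsilon$-optimal move. Fix an enumeration of the samplers.

\begin{theorem}\label{T:list}
Fix a spin game and $\epsilon,K,M>0$. There is an $n$ such that for every $N\ge n$ the following holds for all $J$ with $\|J\|\le M$, outside a set of GOE probability at most $e^{-KN}$. In every position with fewer than $d$ moves, one of the first $n$ samplers succeeds with probability at least $1/2$.
\end{theorem}

\begin{proof}
Suppose not. Then for every $n$ there is a size $N_n\ge n$ at which the assertion fails. Passing to a subsequence, we find $j<d$ such that the matrices with $\|J\|\le M$ having a failing position of length $j$ have probability greater than $e^{-KN}/d$. Let $J$ be a GOE matrix conditioned on this set, and let $\sigma$ be uniform among its failing positions of length $j$. The law of $(J,\sigma)$ is invariant under permutations of the sites. It is a state with $V=0$ and deficit at most $K+d\log2$. We shall find one fixed sampler which succeeds on it with probability at least $3/4$. This contradicts the choice of $\sigma$ once $n$ is large.

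\smallskip
\emph{Choice of $\rho$ and $k$.} Let $D^*_t$ be the value of $D^*$ for the state $(J(t),\sigma)$. Smoothing the matrix of an extension, and revealing its new known part, cannot increase the deficit. So $D_t^*$ is bounded and nondecreasing in $t$. Given a small $\delta>0$, choose a rational $\rho\in(1-\delta,1)$ with
\[
D^*_\rho-D^*_{\rho^2}\le\delta.
\]
Put $A_1=J(\rho)$ and $A=A_1(\rho)$. Then $(J,A)$ has the joint law used by the sampler.

Apply Theorem~\ref{T:planted}(ii) to $(A_1,\sigma)$. We obtain an extension $\omega'$ with a move $s$ and with $D(\omega')\le D^*_\rho+\delta$. Enlarge $V'$ to a constant dimension $k\ge1$, keep only the information $(\sigma,s,V',(A_1)_{V'})$, and apply an independent uniform permutation of the sites. None of these operations increases the deficit or changes the law of $(A_1,\sigma)$. So we may assume that the whole law is permutation invariant, and we still have $\Gamma(\omega')\le\delta$. Let $\tilde A_1$ be the planted matrix of $\omega'$.

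\smallskip
\emph{Choice of $q$ and $R$.} Let $P'$ project on $V'$. Choose a uniformly random basis $X_0$ of $V'$ with $X_0^TX_0=NI$, and put $Y_0=\sqrt\rho\,(I-P'/2)A_1X_0$. Then
\[
(X_0Y_0^T+Y_0X_0^T)/N=\sqrt\rho\,(A_1)_{V'}.
\]
On the negligible event $\|(A_1)_{V'}\|>2M+6$, put $Y_0=0$ instead. Round $X_0,Y_0$ to $q^{-1}\mathbb Z$, and call the result $\hat\theta=(s,X,Y)$. This changes the projection and the displayed matrix by $O(1/q)$ in Frobenius norm, with a constant depending on $k$ and $M$. So we can fix $q$ such that $\|B_{\hat\theta}\|\le C$ and
\begin{equation}\label{E:round}
\frac1N\E\bigl|\log\ell_{\hat\theta}(A)-\log\ell^\rho_{\omega'}(A)\bigr|\le\delta,\qquad
\E\bigl\|B_{\hat\theta}+G^{V_{\hat\theta}}-\tilde A_1\bigr\|\le C\delta.
\end{equation}
In the second inequality both matrices use the same $G$.

The heavy rows of a configuration contain at most $2kN/R$ lattice coordinates, of total square at most $RN$. Hence at most $(CqR)^{2kN/R}$ configurations share a pattern. Fix $R\ge\delta^{-2}$ so large that this number is at most $e^{\delta N}$ and that $\hat\theta$ is always a configuration.

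Let $\mathcal C$ be the class of $\hat\theta$. By permutation invariance, the pattern of $\hat\theta$ given $(\sigma,\mathcal C)$ is uniform among the patterns of that class. So the conditional law of $\hat\theta$ is at most $e^{\delta N}$ times the uniform law $\pi$ on $\mathcal C$.

\smallskip
\emph{The sampled state has small gap.} Let $\gamma$ be the GOE law. Since smoothing decreases relative entropy, the law of $A$ given $\omega'$ has normalized entropy at most $D^*_\rho+\delta$ relative to $\ell^\rho_{\omega'}\gamma$. By \eqref{E:round}, replacing $\ell^\rho_{\omega'}$ by $\ell_{\hat\theta}$ costs at most $\delta$. Now average over $\omega'$ and $\hat\theta$ given $(\sigma,\mathcal C)$, using the joint convexity of relative entropy. Replacing the conditional law of $\hat\theta$ by $\pi$ costs another $\delta$. Thus the law of $A$ given $(\sigma,\mathcal C)$ has normalized entropy at most
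\[
D^*_\rho+3\delta\le D^*_{\rho^2}+4\delta
\]
relative to $(\int\ell_\theta\,d\pi)\gamma$.

Let $\theta$ be the configuration which the sampler draws from $\mathcal C$, and put $\omega''=(\sigma,\mathcal C,\theta,A_{V_\theta})$. The entropy just estimated is the right side of \eqref{E:chain}, with $Z=1$. Hence $D(\omega'')+\kappa\le D^*_{\rho^2}+4\delta$. But $\omega''$ extends $(A,\sigma)$, so $D(\omega'')\ge D^*_{\rho^2}$. It follows that
\[
\Gamma(\omega'')\le4\delta,\qquad\kappa\le4\delta.
\]
Under the reference measure in \eqref{E:chain}, the known part given $\theta$ is $B_\theta+\sqrt{1-\rho}\,G_{V_\theta}$. So (T) gives $\E\|A_{V_\theta}-B_\theta\|\le C\sqrt\delta$. Define
\[
v(\theta)=\E_G\,u_{j+1}(B_\theta+G^{V_\theta};\sigma,s_\theta).
\]
Theorem~\ref{T:planted}(i), applied to $\omega''$, now yields
\begin{equation}\label{E:val}
|\E u_{j+1}(A;\sigma,s_\theta)-\E v(\theta)|\le C\sqrt\delta.
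\end{equation}

\smallskip
\emph{The function $v$ is nearly constant on $\mathcal C$.} After a permutation preserving $\sigma$, which does not change $v$, the configuration $\theta$ has the same pattern as $\hat\theta$. Their heavy rows then have the same Gram matrix. So an orthogonal matrix $O$, acting only on the at most $N/R$ heavy coordinates, maps the columns $(X,Y)$ of $\hat\theta$ to those of $\theta$. If $F=B_{\hat\theta}+G^{V_{\hat\theta}}$, then $OFO^T$ has the law of $B_\theta+G^{V_\theta}$. For every $x\in\{\pm1\}^N$,
\[
(OFO^T-F)x=OF(O^Tx-x)+(O-I)Fx.
\]
The first term has Euclidean norm at most $2\|F\|\sqrt{N/R}$. The second has Euclidean norm at most $2\|F\|\sqrt N$ and at most $N/R$ nonzero entries. The sum therefore has $\ell^1$ norm at most $4\|F\|N/\sqrt R$. By \eqref{E:lip}, this bounds the change of payoff for every continuation of the game. Hence $|v(\theta)-v(\hat\theta)|\le C\delta$.

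\smallskip
\emph{The sampled move is good.} In the following chain each $\approx$ stands for an error of at most $C\sqrt\delta$:
\begin{align*}
\E u_{j+1}(J;\sigma,s_\theta)&\approx\E u_{j+1}(A;\sigma,s_\theta)\approx\E v(\theta)\approx\E v(\hat\theta)\approx\E u_{j+1}(\tilde A_1;\sigma,s)\\
&\approx\E u_{j+1}(A_1;\sigma,s)\approx\E u_j(A_1;\sigma)\approx\E u_j(J;\sigma).
\end{align*}
The first and last steps use the Lipschitz property. The others use, in order, \eqref{E:val}, the preceding paragraph, \eqref{E:round}, and parts (i) and (ii) of Theorem~\ref{T:planted}. The difference $u_{j+1}(J;\sigma,s_\theta)-u_j(J;\sigma)$ has constant sign, so its mean modulus is at most $C\sqrt\delta$. For small $\delta$, Markov's inequality shows that $s_\theta$ is $\epsilon$-optimal with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Choose $M$ with $\PP(\|G\|>M)\le e^{-(K+1)N}$. Apply Theorem~\ref{T:list} with $K+1$ in place of $K$ and with accuracy $\epsilon'=\epsilon/(2d+3)$. Let $\mathcal B_N$ be the union of its exceptional set and $\{\|J\|>M\}$.

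We use the following fact \cite{JVV,BGP}. Given a polynomial-time predicate on strings of polynomial length, a randomized polynomial-time algorithm with an {\bf NP} oracle can output a uniformly random solution, if there is one, with exponentially small probability of giving up.

Configurations have polynomial length, and membership in a class is decidable in polynomial time. Discard the negligible event that the added noise has norm greater than $3$. Then $|\log\ell_\theta(A)|=O(N)$. From $O(\log N)$ digits of the entries we can compute integers $0\le m(\theta)\le O(N)$ such that $2^{m(\theta)}$ is proportional to $\ell_\theta(A)$ up to a factor $2$. Append $m(\theta)$ free bits to $\theta$ and sample uniformly. Every configuration is then drawn with at least a fixed fraction of its ideal probability.

So for $J\notin\mathcal B_N$, in any position, one run of the first $n$ samplers produces an $\epsilon'$-optimal move with probability bounded below. With $N^2$ independent runs we get a list of polynomial length which contains such a move with probability $1-e^{-cN^2}$.

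Starting from $\sigma$, build the game tree in which only listed moves are allowed, generating a new list at each node. It has depth at most $d$ and polynomial size. With probability at least $1-2^{-N}$, every list contains an $\epsilon'$-optimal move. Compute the payoffs at the leaves to accuracy $\epsilon'$, and solve the tree by backward induction. Each level adds at most $\epsilon'$ to the error, so every computed value is within $(d+1)\epsilon'$ of the true one. The move selected at the root is then $(2d+3)\epsilon'$-optimal.
\end{proof}

\section{Discussion}

In the replica description each alternation adds a level of negative replicas, and in the worst case the required oracle climbs the hierarchy with the number of alternations. For Gaussian couplings and fixed accuracy, the oracle can stay at the first level. Every position admits a polynomial list of candidate moves, drawn from one-player Gibbs measures, which contains a nearly optimal one. Since $K$ is arbitrary, the Cauchy--Schwarz inequality extends Theorem~\ref{T:main}, with high probability over the couplings, to $J=G+B$ for any deterministic symmetric $B$ of bounded Frobenius norm. This includes ferromagnetic and planted terms.

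The result has limits. The number of samplers comes from a compactness argument, so we have no explicit bound on the degree of the polynomial. We do not remove the oracle, and we do not compute the values of the games in closed form. The proof uses Gaussian pair couplings and a fixed number of moves. We have not treated $\pm1$ couplings, $p$-spin interactions, or games in which the spins are set one at a time.

\end{document}
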